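\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dissent}{\textsc{Dissent}}

\title{The Optimal Speed-up of One-Round Protocols\\ for Learning Classifiers on Distributed Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately a classifier can be learned when noiseless data is spread at random over $k$ nodes, with $m$ examples each, and every node sends one message to a coordinator. For VC-dimension $\nu$ and messages of length $s$, the worst-case error is $\nu/(mk^{1/\nu}+ks)$ up to logarithmic factors. For short messages and large $m$ it is $\Theta(\nu/(mk^{1/\nu}))$, with absolute constants. So $k$ nodes are worth $k^{1/\nu}$ times as much as one. The upper bound holds for every class and comes from a voting rule that listens to small minorities. The lower bound holds for every protocol and uses secret sharing. For learning a linear separator in fixed dimension $d$, the optimal speed-up is $k^{1/d}$. With a second round, every class can be learned at the centralized rate $O(\nu/(km))$.
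\end{abstract}

\section{Introduction}

The simplest way to learn from distributed data is to train at each node and combine the results once. Voting, parameter averaging~\cite{MMMSW,ZDW}, pooling of support vectors~\cite{GCBDV} and one-shot federated learning~\cite{GTS} all start from this pattern. The hope is that, at least when the nodes hold identically distributed data, the combined classifier is about as good as one trained on all of the data.

Daum\'e, Phillips, Saha and Venkatasubramanian~\cite{DPSV} proposed treating communication as the resource to be minimized in distributed classification. They showed that voting can fail on adversarial partitions. They set random partitions aside, because one node with $m$ examples already attains error about $\nu/m$ without communicating. But the $k$ nodes together hold enough data for error $\nu/(km)$. Forwarding $s$ raw examples per node gives about $\nu/(ks)$. To our knowledge, the better of these two baselines is still the best distribution-free guarantee for one round. It leaves open whether $k$ short messages are worth a factor $k$, or nothing, when local samples are large.

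We show that they are worth a factor $k^{1/\nu}$. Table~\ref{tab} summarizes the results.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllll}
\bf Class & \bf Output & \bf Upper bound & \bf Lower bound & \bf Reference\\ \hline\hline
\multicolumn{5}{c}{one round, previously}\\ \hline
generic & any & $O(\nu/(m+ks))$ & $\Omega(\nu/(km))$ & \cite{DPSV,HLW,EHKV}\\ \hline
\multicolumn{5}{c}{one round}\\ \hline
generic & any & $O(\nu/(mk^{1/\nu}))$ & $\Omega(\nu/(mk^{1/\nu}))$ & Theorems \ref{thm:up} \& \ref{thm:low}\\
hyperplanes & hyperplane & $O(d^3/(mk^{1/d}))$ & $\Omega(1/(mk^{1/d}))$ & Theorems \ref{thm:linup} \& \ref{thm:linlow}\\
hyperplanes, $d\ge5$ & any & $O(d^3/(mk^{1/d}))$ & $\Omega(1/(mk^{3/d}))$ & Theorems \ref{thm:linup} \& \ref{thm:linlow}\\ \hline
\multicolumn{5}{c}{two rounds}\\ \hline
generic & any & $O(\nu/(km))$ & $\Omega(\nu/(km))$ & Theorem \ref{thm:two} \& \cite{EHKV}
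\end{tabular}
\caption{Error on randomly partitioned noiseless data. In the new protocols a node sends $O(1)$ classifiers and $O(\nu\log km)$ examples. The new lower bounds are shown for $m\to\infty$ and messages of $o(m)$ bits; the theorems give the dependence on $s$.}
\label{tab}
\end{table}

\paragraph{Problem definition.}
Let $\cH$ be a family of binary classifiers of VC-dimension at most $\nu$, where $\nu\ge2$. The data $D$ is an unknown, finitely supported distribution on labeled examples. It is \emph{noiseless}: some classifier in $\cH$ is right on its whole support. The \emph{error} of a classifier is the $D$-mass of the examples on which it is wrong. As in~\cite[Section~2]{DPSV}, each of $k\ge2$ nodes receives $m$ independent draws from $D$.

In a \emph{one-round} protocol each node sends a message, depending on its own sample and on shared randomness, to a coordinator. The coordinator has no data, labeled or unlabeled, and outputs a classifier that need not belong to $\cH$. In a \emph{two-round} protocol the first messages are broadcast, and each node then sends a second one. Upper bounds count examples and classifiers, and lower bounds count bits. Unless stated otherwise, all constants are absolute. Logarithms are binary.

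\paragraph{Technical contributions.}
After collecting tools in Section~\ref{sec:random}, we give in Section~\ref{sec:one} a one-round protocol with error $O(\nu/(mk^{1/\nu}))$. It works for every class and every consistent local learner from that class. We then show that, up to logarithmic factors, either this protocol or plain subsampling is optimal at every message length. In particular, once $\nu\ge\log k$, \emph{no} method of aggregation improves substantially on the two baselines in the worst case. Section~\ref{sec:lin} finds the exact exponent for linear separators, using a protocol built on support points. Section~\ref{sec:two} shows that two rounds give the full speed-up. Thus dividing the error by $T$ takes about $T^\nu$ nodes without interaction and about $T$ nodes with it. The lower bounds are proved in the appendix.

\section{Randomly Partitioned Data}\label{sec:random}

Let $\Lambda$ be a finite measure on the support of $D$. A \emph{Poisson sample of intensity $\Lambda$} is a multiset with an independent $\mathrm{Poisson}(\Lambda(z))$ number of copies of each example $z$. Independent sums and thinnings of Poisson samples are again Poisson samples.

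\begin{lemma}\label{lem:loo}
Suppose a learning rule $S\mapsto g_S$ is such that, for every multiset $S$, at most $c$ of the copies $z\in S$ are misclassified by $g_{S-z}$. If $S$ is Poisson of intensity $\Lambda$, then $\E\,\Lambda\{z: g_S\text{ is wrong on }z\}\le c$.
\end{lemma}
\begin{proof}
Use Mecke's identity $\sum_z\Lambda(z)\E F(z,S)=\E\sum_{z\in S}F(z,S-z)$, with $F(z,S)$ the indicator that $g_S$ is wrong on $z$.
\end{proof}

The \emph{one-inclusion predictor} of Haussler, Littlestone and Warmuth~\cite{HLW} has this property with $c=\nu$. The rule that returns the shortest vector in an $n$-dimensional affine space satisfying one linear constraint per example has it with $c=n$, since $n$ constraints determine the optimum.

From now on $\cA$ is any rule that maps a noiseless multiset to a classifier in $\cH$ consistent with it. The next lemma is a Poisson form of a lemma of Aden-Ali, H{\o}gsgaard, Larsen and Zhivotovskiy~\cite{AHLZ}, and the proof is theirs.

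\begin{lemma}\label{lem:joint}
Let $S$ be Poisson of intensity $\Lambda$, and let $p(z)=\Pr[\cA(S)\text{ is wrong on }z]$. Then $\sum_z\Lambda(z)p(z)^2=O(\nu)$.
\end{lemma}
\begin{proof}
Let $\lambda=\Lambda\{p\ge\alpha\}>0$. Apply the $\eps$-net theorem~\cite{BEHW} to $\Lambda$ conditioned on this set. The expected conditional error of $\cA(S)$ is $O((\nu/\lambda)\log(2+\lambda/\nu))$. It is also at least $\alpha$, so $\lambda=O((\nu/\alpha)\log(2/\alpha))$. Hence $\int_0^1 2\alpha\,\Lambda\{p\ge\alpha\}\,d\alpha=O(\nu)$.
\end{proof}

\paragraph{Conventions.}
Let $C$ be a large constant. If $m\le C\log(km)$, the nodes send all their data, and the rules above give the centralized rate. So assume $m>C\log(km)$ and put $\mu=m/16$. A \emph{batch} is a Poisson sample of intensity $\mu D$. A node can extract four independent batches and one more example from its data, except with probability $e^{-\Omega(m)}$.

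Nodes will report the mistakes, on a fresh batch, of classifiers consistent with an earlier batch. By the $\eps$-net theorem and a Poisson tail bound, a report has $O(\nu\log km)$ examples except with probability $(km)^{-20}$. Longer reports are truncated. Running out of data and truncation have total probability at most $1/(100km)$ over all nodes, and we ignore them below.

\section{\emph{One-Round} Protocols}\label{sec:one}

\begin{theorem}\label{thm:up}
For every $\cH$ of VC-dimension at most $\nu$, there is a one-round protocol with expected error $O(\nu/(mk^{1/\nu}))$. Each node sends one classifier from $\cH$ and $O(\nu\log km)$ examples.
\end{theorem}

\subsection{Algorithm Overview}
A majority vote cannot prove Theorem~\ref{thm:up}. An example of mass $1/(4m)$ is missed by three quarters of the nodes, and all of them may mislabel it. We therefore trust the vote only where it is nearly unanimous.

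Each node also reports the mistakes of its classifier on held-out data. Where at least $K$ nodes vote for each label, at least $K$ nodes are wrong, so the reports sample that region at rate $K\mu$. It remains to bound the region where almost every node is wrong. Here the point is that a few nodes happen to hold $\nu-1$ or $\nu$ examples from any rare set. Those with $\nu-1$ examples dissent on the rest of the set, or else those with $\nu$ examples determine its labels.

\subsection{The Algorithm}
Assume $k\ge16$; otherwise let each node act as $16$ nodes. Put $K=k^{1/\nu}\le k/4$. A multiset $W$ \emph{forces} an example $z$ if every classifier in $\cH$ consistent with $W$ is right on $z$.

\begin{quote}
\textbf{Protocol} \dissent.

\emph{Node $j$} applies $\cA$ to one batch to get $h_j$. It sends $h_j$ and the multiset $W_j$ of examples in a second batch that $h_j$ misclassifies.

\emph{The coordinator} forms $W=\sum_jW_j$ and labels a point $x$ by the first rule that applies.
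\begin{enumerate}
\item If $W$ forces a label on $x$, use it.
\item If one label gets fewer than $K$ of the votes $h_1(x),\dots,h_k(x)$, use the other.
\item Use the one-inclusion predictor trained on $W$.
\end{enumerate}
\end{quote}

\subsection{Structural Analysis}
For $z$ in the support of $D$, let
\[
q(z)=\Pr[h_1\text{ is right on }z],\qquad u(z)=\Pr[W_1\text{ forces }z],\qquad
\phi(z)=\max\{q(z)^{1/(\nu-1)},\,u(z)^{1/\nu}\}.
\]

\begin{lemma}\label{lem:key}
For $0<t\le1/500$ we have $D\{\phi\le t\}<500\,\nu t/\mu$.
\end{lemma}
\begin{proof}
Suppose not. Put $a=500t\le1$, and let $D_0$ be $D$ conditioned on $\{\phi\le t\}$. Then $a\nu D_0\le\mu D$. So a batch is the sum of a Poisson sample of intensity $a\nu D_0$ and an independent remainder $R^\circ$. For $j\le\nu$, the first part has exactly $j$ examples with probability
\[
\pi_j=e^{-a\nu}(a\nu)^j/j!\ \ge\ e^{-\nu}a^j .
\]
Draw $z_0,\dots,z_\nu$ independently from $D_0$, and define
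\[
\alpha_j=\Pr[\cA(R^\circ+z_1+\dots+z_j)\text{ is right on }z_0],\qquad
\beta=\Pr[z_1,\dots,z_\nu\text{ force }z_0].
\]
Since $\pi_j\alpha_j\le\E q(z_0)\le t^{\nu-1}$, we get $\alpha_j\le e^\nu500^{1-\nu}$ for $j\le\nu-1$. The classifier $h_1$ is independent of the second batch, and it is wrong on all of $\nu$ fresh draws from $D_0$ with probability at least $1-\nu t^{\nu-1}$. Therefore $\pi_\nu(\beta-\nu t^{\nu-1})\le\E u(z_0)\le t^\nu$, which gives $\beta\le e^\nu500^{-\nu}+\nu500^{1-\nu}$.

No $\nu+1$ points are shattered. So there is always a set $I\subseteq\{0,\dots,\nu\}$ such that no classifier in $\cH$ is right on $z_i$ exactly for $i\in I$. The data is noiseless, so $|I|\le\nu$. If $|I|=\nu$, the examples indexed by $I$ force the remaining one. If $|I|\le\nu-1$, the classifier $\cA(R^\circ+\sum_{i\in I}z_i)$ lies in $\cH$ and is right on $I$, so it is also right on some $z_i$ with $i\notin I$. There are $(\nu+1)2^\nu$ pairs $(I,i)$ with $i\notin I$. A union bound gives
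\[
1\le(\nu+1)\beta+(\nu+1)2^\nu\max_{j<\nu}\alpha_j\le 3(4e)^\nu500^{1-\nu}=12e\Big(\frac{4e}{500}\Big)^{\nu-1}<1,
\]
a contradiction.
\end{proof}

\subsection{Error Analysis}
\begin{proof}[Proof of Theorem~\ref{thm:up}]
Rule 1 never errs.

For rule 3, condition on $h_1,\dots,h_k$ and let $n(z)$ count those that are wrong on $z$. Then $W$ is Poisson of intensity $\mu\,n(z)D(z)$. Rule 3 is used only where $n(z)\ge K$. By Lemma~\ref{lem:loo}, its expected contribution to the error is at most $\nu/(\mu K)$.

Rule 2 errs on $z$ only if fewer than $K$ nodes are right on $z$ and no $W_j$ forces $z$. Let $b(z)$ be the probability of this event, and let $p=1-q$.

If $p(z)\le1/8$, we use that more than $k/2$ nodes must be wrong. This gives $b(z)\le(4p(z))^{k/2}\le64\,p(z)^2\,2^{-k/2}$. By Lemma~\ref{lem:joint}, these examples contribute $O(2^{-k/2}\nu/\mu)=O(\nu/(\mu K))$.

For the other examples we claim that $b(z)\le2e^{-x/8}$, where $x=K\phi(z)$. This is trivial for $x<2$, so let $x\ge2$. If $\phi(z)=u(z)^{1/\nu}$, then $ku(z)=x^\nu$ and $b(z)\le(1-u(z))^k\le e^{-x}$. Otherwise the expected number of right votes is $kq(z)=Kx^{\nu-1}\ge2K$, and Chernoff's bound gives $b(z)\le e^{-kq(z)/8}\le e^{-x/8}$.

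For every $t>0$ we have $D\{p>1/8,\ \phi\le t\}=O(\nu t/\mu)$. This follows from Lemma~\ref{lem:key} when $t\le1/500$, and from Lemma~\ref{lem:joint} otherwise. Hence
\[
\sum_{z:\,p(z)>1/8}D(z)b(z)\le\int_0^\infty\frac K4e^{-Kt/8}\,D\{p>1/8,\ \phi\le t\}\,dt=O\Big(\frac{\nu}{\mu K}\Big).\qedhere
\]
\end{proof}

\subsection{Optimality}
The following is proved in Appendix~\ref{app:gen}.

\begin{theorem}\label{thm:low}
Let $m\ge\nu\ge2$ and $s\ge1$, and put $\gamma=\min\{\nu,\max\{8,\log(2k)/\nu\}\}$. There is a class of VC-dimension at most $\nu$ such that every one-round protocol with $s$-bit messages has error
\[
\Omega\left(\max\left\{\frac{\nu}{mk^{1/\nu}+4^\gamma ks},\ \ \frac1\gamma\cdot\frac{\nu}{mk^{1/\nu}+ks}\right\}\right)
\]
with probability at least $2/3$ on some noiseless $D$. An example takes $O(\log kms)$ bits to write, and a classifier $O(\nu\log kms)$ bits.
\end{theorem}

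The parameter $\gamma$ is always $O(\sqrt{\log k})$, and it is bounded if $\nu$ is bounded or $\nu\ge\log k$. The first bound shows that \dissent\ is optimal up to an absolute constant, for all $\nu$ and $k$, whenever $4^\gamma ks\le mk^{1/\nu}$.

The second bound gives the whole trade-off. Let a message hold $s$ examples or bits, where a classifier counts as $\nu$ examples and $C\nu\log(km)\le s\le m$. Then the better of \dissent\ and subsampling has error $O(\nu/(mk^{1/\nu}+ks))$, and this is optimal up to logarithmic factors.

\section{\emph{One-Round} Protocols for Linear Separators}\label{sec:lin}

Linear separators in $\R^d$ have VC-dimension $d+1$. We improve the exponent that Theorem~\ref{thm:up} gives for them, and we make the output a linear separator. Points come from a finite set $X\subset\R^d$ known in advance, such as the machine-representable points. The error and the number of examples sent do not depend on $X$.

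\begin{theorem}\label{thm:linup}
Let $d\ge2$. There is a one-round protocol in which each node sends $O(d\log km)$ examples and the coordinator outputs a linear separator whose error is $O(d^3/(mk^{1/d}))$ with probability at least $3/4$.
\end{theorem}

The matching bound is proved in Appendix~\ref{app:lin}.

\begin{theorem}\label{thm:linlow}
Let $m\ge d\ge2$ and $s\ge1$. For each statement below there is a finite $X\subset\R^d$ such that every one-round protocol with $s$-bit messages has the stated error, with probability at least $2/5$, on some separable $D$.
\begin{enumerate}
\item[(a)] If the output must be a linear separator, the error is $\Omega(1/(mk^{1/d}+ks))$. Here the coordinates are $O(\log kms)$-bit integers.
\item[(b)] If $d\ge5$, then for arbitrary outputs the error is $\Omega(1/(mk^{3/d}+(dk)^{O(d^2)}s))$.
\end{enumerate}
\end{theorem}

\subsection{The Algorithm}
\paragraph{Definitions and notation.}
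Identify the example $(x,y)$ with $z=y\,(x,1)\in\R^{d+1}$, and let $Z$ be the set of these vectors for $x\in X$ and $y=\pm1$. A vector $w$ is right on $z$ if $\ip wz>0$. A subset of $Z$ is \emph{separable} if some $w$ is right on all of it.

For an \emph{anchor} $z_0$ and a multiset $R$ with $R+z_0$ separable, let $w(R)$ be the shortest vector satisfying
\[
\ip w{z_0}=1,\qquad \ip wz\ge\eta\quad\text{for all }z\in R.
\]
Since $Z$ is finite, we can fix $\eta>0$ so small that all these programs are feasible and the following holds:
\begin{quote}
$(*)$\quad If $z_0,\dots,z_d\in Z$ are linearly independent and $\beta z_0+\sum_{i\ge1}c_iz_i\in Z$ with $\beta>0$, then $\beta+\eta\sum_ic_i>0$.
\end{quote}
By the optimality conditions and Carath\'eodory's theorem, there is $B=\{z_1,\dots,z_b\}\subseteq R$ such that $z_0,\dots,z_b$ are linearly independent and
\begin{equation}\label{eq:kkt}
w(R)=\alpha z_0+\sum_{i=1}^b\lambda_iz_i,\qquad\lambda_i>0,\qquad\ip{w(R)}{z_i}=\eta .
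\end{equation}
In particular $b\le d$. The \emph{support points} $B(R)$ are the first such set in a fixed order. If $B(R')\subseteq R\subseteq R'$, then $w(R)=w(R')$ and $B(R)=B(R')$.

A node with anchor $z_0$ and batch $R$ \emph{opposes} $\zeta\in Z$ if $\ip{w(R)}\zeta\le0$. It \emph{refutes} $\zeta$ if $B(R)\cup\{z_0,\zeta\}$ is not separable. Both can be checked from $z_0$ and $B(R)$.

\paragraph{The protocol.}
Let $t=C_*k^{-1/d}$ for a large constant $C_*$, and let $M=\mu/(20d(d+2)t)$. If $t>1$, the vector $w(R)$ of a single node suffices by Lemma~\ref{lem:loo}. So assume $t\le1$.

\begin{quote}
\emph{Each node} takes one example as its anchor and draws a batch $R$. It sends the anchor, $B(R)$, and the mistakes of $w(R)$ on a second batch.

\emph{The coordinator} lets $n(\zeta)$ be the number of nodes opposing $\zeta$, and forms
\[
U=\{\zeta\in Z:\ n(\zeta)<1/t\text{ and no node refutes }\zeta\}.
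\]
It keeps each reported mistake $z\notin U$ independently with probability $M/(\mu\,n(z))$, obtaining $T$. It returns the shortest $w$ with $\ip wz\ge1$ on $U\cup T$, or an arbitrary separator if there is none.
\end{quote}

Examples in the support of $D$ are never refuted. So those outside $U$ have $n(z)\ge1/t$, and the probabilities above are at most $1$. Given the anchors and first batches, $T$ is Poisson of intensity $MD$ restricted to $Z\setminus U$.

\subsection{Structural Analysis}
The set $U$ may contain wrongly labeled points, so we must show that $U\cup T$ is separable. View a node's batch $R$ as obtained from a Poisson sample $R'$ of intensity $\mu D/t$ by keeping each copy with probability $t$. Call $\tau=(z_0,B(R'))$ the \emph{type} of the node. Write $v=w(R')$ and $B(R')=\{z_1,\dots,z_b\}$.

\begin{lemma}\label{lem:cones}
The set $\{\zeta\in Z:\ip v\zeta\le0\}$ is covered by sets $Z_0(\tau),\dots,Z_d(\tau)$, each defined by at most $d+1$ homogeneous linear inequalities, with these properties.
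\begin{enumerate}
\item[(i)] If $R$ contains $B(R')$, the node refutes every $\zeta\in Z_0$.
\item[(ii)] For $1\le i\le d$, if $R$ contains $z_j$ for all $j\in\{1,\dots,b\}\setminus\{i\}$, the node opposes every $\zeta\in Z_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $b<d$, let $Z_d$ be the whole set and let the others be empty. The hypothesis of (ii) for $i=d$ then gives $w(R)=v$.

If $b=d$, write $v$ as in \eqref{eq:kkt}. Write each $\zeta$ with $\ip v\zeta\le0$ as $\beta z_0+\sum_jc_jz_j$. Put $\zeta$ in $Z_0$ if all $c_j\le0$. Put it in $Z_i$ if $c_i>0$ and $c_i/\lambda_i\ge c_j/\lambda_j$ for all $j$.

For $\zeta\in Z_0$ we have $\beta+\eta\sum_jc_j=\ip v\zeta\le0$, so $\beta\le0$ by $(*)$. Hence every vector that is right on $z_0,\dots,z_d$ is wrong on $\zeta$. Since $B(R)=B(R')$, this proves (i).

For $\zeta\in Z_i$ let $\kappa=\lambda_i/c_i>0$. Then $v=\alpha'z_0+\kappa\zeta+\sum_{j\ne i}\lambda_j'z_j$ with $\lambda'_j=\lambda_j-\kappa c_j\ge0$. Let $w=w(R)$. We have $\|w\|\le\|v\|$, $\ip{z_0}{w-v}=0$, and $\ip{z_j}{w-v}\ge0$ for $j\ne i$. So
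\[
0\ge\ip v{w-v}\ge\kappa\ip\zeta{w-v},
\]
and $\ip w\zeta\le\ip v\zeta\le0$.
\end{proof}

Define $G=\{\zeta\in Z:\Pr[\ip v\zeta\le0]<1/(d+2)\}$, where the probability is over the anchor and $R'$. This set is not random. By a union bound, some $v$ is right on any $d+2$ given members of $G$. So $G$ is separable, by Helly's theorem in $\R^{d+1}$. By Lemma~\ref{lem:loo} the expected error of $v$ is at most $dt/\mu$, so
\begin{equation}\label{eq:G}
D(Z\setminus G)\le d(d+2)t/\mu=1/(20M).
\end{equation}

\begin{lemma}\label{lem:UG}
With probability at least $0.95$, $U\subseteq G$.
\end{lemma}
\begin{proof}
At each node, mark one copy in $R'$ of each of $z_1,\dots,z_b$, and let coin $i$ be the coin that decides whether the marked copy of $z_i$ is kept. For $b<i\le d$, let coin $i$ be an extra coin of bias $t$. These $d$ coins are independent of the type.

Let $I_0$ be the set of nodes at which all $d$ coins succeed. For $i\ge1$, let $I_i$ be the set at which all coins other than coin $i$ succeed. Their sizes are binomial, with means $kt^d=C_*^d$ and $kt^{d-1}=C_*^d/t$ respectively. With probability $0.98$, each is at least half its mean. Condition on the coins. The types in each $I_i$ are still independent and have their original distribution.

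Fix $i$ and consider the ranges $\{\tau:\zeta\in Z_i(\tau)\}$ for $\zeta\in Z$. On $n$ types, a range is determined by the signs of $n(d+1)$ linear forms at $\zeta$. There are at most $O(nd)^{d+1}$ sign patterns, so the VC-dimension is $O(d\log d)$. By uniform convergence~\cite{VC}, $O(d^5\log d)$ types estimate the probability of every range within $1/(2(d+2)^2)$, except with probability $1/(50(d+1))$. For large $C_*$, each $I_i$ has that many. Assume all $d+1$ estimates are accurate.

Let $\zeta\notin G$. Then $\Pr[\zeta\in Z_i(\tau)]\ge1/(d+2)^2$ for some $i$. So at least $|I_i|/(2(d+2)^2)$ nodes of $I_i$ have $\zeta\in Z_i(\tau)$. This number is at least $1$ if $i=0$, and at least $1/t$ otherwise. By Lemma~\ref{lem:cones}, $\zeta\notin U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linup}]
Condition on anchors and first batches for which $U\subseteq G$. Let $\tilde w$ be the shortest vector with $\ip wz\ge1$ on $U\cup(T\cap G)$. It exists because $G$ is separable. By \eqref{eq:G}, $T\subseteq G$ with probability at least $0.95$, and then the output is $\tilde w$.

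The vector $\tilde w$ is right on $U$. By Lemma~\ref{lem:loo} and Markov's inequality, its error on $G\setminus U$ is at most $20(d+1)/M$ with probability at least $0.95$. Its error outside $G$ is bounded by \eqref{eq:G}. So with probability at least $3/4$ overall, the error is $O(d/M)=O(d^3/(mk^{1/d}))$.
\end{proof}

\section{\emph{Two-Round} Protocols}\label{sec:two}

\begin{theorem}\label{thm:two}
For every $\cH$ of VC-dimension at most $\nu$, there is a two-round protocol with expected error $O(\nu/(km))$. Each node sends four classifiers from $\cH$ and $O(\nu\log km)$ examples.
\end{theorem}
\begin{proof}
In the first round the nodes broadcast the messages of \dissent. The multiset $W$ is split at random into $W^1,W^2,W^3$. In the second round node $j$ draws a fresh batch $R_j$ and sends $\cA(R_j+W^i)$ for $i=1,2,3$. Let $h'_j$ be the majority of these three classifiers. The node also sends the examples of another fresh batch on which $h_j$ or $h'_j$ is wrong.

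Let $g_1$ be the majority of the $h_j$, and $g_2$ the majority of the $h'_j$. Let $g_3$ be the one-inclusion predictor trained on the second-round examples. The output is the majority of $g_1,g_2,g_3$. Writing $E_i$ for the set on which $g_i$ is wrong, the output errs only on $E_1\cap E_2$ and on $E_3\cap(E_1\cup E_2)$.

Given the $h_j$, let $n(z)$ count those that are wrong on $z$. The parts $W^i$ are independent Poisson samples of intensity $\mu nD/3$, which is at least $\mu kD/6$ on $E_1$. Condition also on $R_j$ and apply Lemma~\ref{lem:joint} to the rule $S\mapsto\cA(R_j+S)$. The classifier $h'_j$ is wrong on $z$ with probability at most $3p(z)^2$, so its expected error inside $E_1$ is $O(\nu/(\mu k))$. At least half of the $h'_j$ are wrong on each point of $E_2$. Hence $\E D(E_1\cap E_2)=O(\nu/(\mu k))$.

Given all $h_j$ and $h'_j$, the second-round examples form a Poisson sample whose intensity is at least $\mu kD/2$ on $E_1\cup E_2$. By Lemma~\ref{lem:loo}, $\E D(E_3\cap(E_1\cup E_2))\le2\nu/(\mu k)$.
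\end{proof}

\section{Discussion}

Interaction matters even when no adversary chooses the partition. Without it, a node can recognize an important example only if it happens to hold $\nu-1$ other rare examples as well. The probability of that coincidence sets the rate.

\subsection{Comparison with Related Approaches}
Work on the communication complexity of classification has concentrated on arbitrary partitions~\cite{DPSV,DPSV2,BBFM,KLMY,BKMS}. There, boosting reaches error $\eps$ in $O(\log1/\eps)$ rounds of short messages~\cite{DPSV2,BBFM}. The lower bounds for few rounds in~\cite{DPSV,KLMY} give the players very different data, so they do not apply here.

For identically distributed data, averaging attains the centralized rate for sufficiently smooth, strongly convex losses when $k\le m$~\cite{ZDW}. The closest result to ours is that of Salehkaleybar, Sharifnassab and Golestani~\cite{SSG}. For strongly convex risks on $\R^d$ with Lipschitz gradients, they show that the one-round parameter error is $\tilde\Theta(m^{-1/2}(ks)^{-1/d}+(km)^{-1/2})$. Their exponent is the cost of describing a gradient field, so bits can substitute for nodes. In our setting extra bits are essentially useless until subsampling takes over, and the class needs no geometry. Kamp et al.~\cite{KBMG} aggregate by Radon points, which improves the confidence of the local guarantee at a fixed accuracy.

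Several ingredients are borrowed. Thinning a large sample is the Clarkson--Shor technique~\cite{CS}, and Lemma~\ref{lem:loo} for convex programs is the sampling lemma~\cite{GW}. For fully supported convex programs in $d$ variables, Campi and Garatti~\cite{CG} found the exact law of the error; it shows that the best of $k$ local solutions gains a factor of about $k^{1/d}$. A one-round coordinator has no validation data with which to pick that solution. Helly's theorem is used for proper learning in~\cite{KLMY,BHMZ}. Theorem~\ref{thm:two} adapts majority-of-three arguments~\cite{Schapire,Hanneke,AHLZ}. Theorem~\ref{thm:low} uses Shamir's secret sharing~\cite{Shamir}. Theorem~\ref{thm:linlow}(a) starts from the convex-position construction of~\cite{DPSV} and splits its one positive point into shares.

\subsection{Future Extensions}
\paragraph{Arbitrary outputs for linear separators.} When the coordinator may output any classifier, we only locate the exponent between $1/d$ and $3/d$, for $d\ge5$.

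\paragraph{Noise.} Our protocols rely on local mistakes being rare and truthful. We do not know the one-round rate for noisy data.

\paragraph{Running time.} We have not bounded the coordinator's computation. An efficient form of the protocol of Section~\ref{sec:lin} would be useful.

\appendix
\section{Deleting a Hidden Example}\label{app:del}

All our lower bounds show that the messages barely change when one particular example is removed from $D$. We extend each protocol arbitrarily to samples that are not noiseless.

\begin{lemma}\label{lem:info}
Throw a fixed number of balls independently and uniformly into $N$ bins, and let $\xi_i$ indicate that bin $i$ is nonempty. If $\Pi$ is a function of the outcome with at most $2^s$ values, then $\sum_iI(\Pi;\xi_i)\le2s$.
\end{lemma}
\begin{proof}
The $\xi_i$ are negatively associated~\cite{DR}. In particular, $\E\prod_iL_i(\xi_i)\le\prod_i\E L_i(\xi_i)$ if the $L_i$ are nonnegative and are all nondecreasing or all nonincreasing. Fix a value $\pi$ of $\Pi$ and let $L_i(x)=\Pr[\xi_i=x\mid\pi]/\Pr[\xi_i=x]$, which has mean $1$. Let $P$ be the set of $i$ for which $L_i$ is nondecreasing. By Jensen's inequality,
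\[
1\ge\E\prod_{i\in P}L_i\ge\Pr[\pi]\cdot2^{\sum_{i\in P}\E[\log L_i\mid\pi]}.
\]
The same holds for the complement of $P$. So $\sum_i\E[\log L_i\mid\pi]\le2\log(1/\Pr[\pi])$. Now average over $\pi$.
\end{proof}

A random \emph{instance} specifies a list $b=(b_1,\dots,b_N)$ of \emph{background} examples, a \emph{signal} distribution $Q$, and an index $J\in[N]$. For a fixed $\rho\le1/2$, let
\[
D=(1-\rho)\,\mathrm{Unif}(b_i:i\in[N])+\rho Q,\qquad D^-=(1-\rho)\,\mathrm{Unif}(b_i:i\ne J)+\rho Q.
\]
Let $y$ consist of $r-1$ independent draws from $Q$. The instance is \emph{$(r,\Gamma,\delta)$-hiding} if there is a random triple $(J',b',y')$, with $J'$ uniform on $[N]$ and independent of $(b',y')$, such that
\[
\E\psi(J,b,y)\le\Gamma\,\E\psi(J',b',y')+\delta\qquad\text{for every $[0,1]$-valued }\psi .
\]

\begin{lemma}\label{lem:del}
Let the instance be $(r,\Gamma,\delta)$-hiding, and put $\theta=(1-1/N)^m$. For any one-round protocol with $s$-bit messages, the joint laws of the instance and the output under $D$ and under $D^-$ differ in total variation by at most
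\[
\Delta=k\Big(\frac{e\rho m}{r}\Big)^r\frac mN+\sqrt{\frac k\theta\Big(\frac{2\Gamma s}{N}+\delta\Big)} .
\]
\end{lemma}
\begin{proof}
Fix the protocol's randomness. Condition on the instance and on the positions and values of the signal examples at every node; these have the same law in both experiments. The nodes are now independent. A node's sample under $D^-$ is its sample under $D$ conditioned on not drawing index $J$. That event has probability at least $\theta\ge1-m/N$.

A node has $r$ or more signal examples with probability at most $\binom mr\rho^r\le(e\rho m/r)^r$. Each such node contributes at most $m/N$ to the distance. This gives the first term.

Consider any other node. Let $P$ be the law of its message $\Pi$ under $D$, and let $P_i$ be that law given that index $i$ is not drawn. Since $P_i\le P/\theta$, the quantity $\psi_i=\theta\,\mathrm{KL}(P_i\|P)$ is at most $\theta\log(1/\theta)\le1$. Also $\psi_i\le I(\Pi;\xi_i)$, where $\xi_i$ indicates that $i$ is drawn. So $\sum_i\psi_i\le2s$ by Lemma~\ref{lem:info}. The signal positions are independent of the instance, and once they are fixed, $\psi_i$ is a function of $(i,b,y)$. Hiding therefore gives $\E\psi_J\le2\Gamma s/N+\delta$. Divergences add over independent nodes, and the inequalities of Pinsker and Jensen give the second term.
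\end{proof}

\section{Lower Bounds for Generic Classes}\label{app:gen}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Parameters.} Let
\[
\ell=1+\lfloor\min\{\nu/8,\ \nu^2/\log(2k)\}\rfloor,\qquad r=\nu-2\ell+1,\qquad n=\nu-\ell=\ell+r-1.
\]
Then $\nu/\ell\le\gamma$, $r\ge\nu/2$ and $r+1\ge3\nu/4$. Moreover
\[
\frac1{r+1}-\frac1\nu=\frac{2(\ell-1)}{\nu(r+1)}\le\frac3{\log 2k},\qquad\text{so}\qquad k^{1/(r+1)}\le8k^{1/\nu}.
\]
For $\lambda\in\{1,\nu/\ell\}$ and a large constant $C$, let $N=\lceil C(mk^{1/\nu}/\lambda+2^\lambda ks)\rceil$ and $\rho=\ell/N\le1/C$. We show that the error is at least $\rho/40$. The two choices of $\lambda$ give the two bounds of the theorem.

\emph{The class.} Let $\F$ be a prime field with $(mN)^2\le|\F|\le2(mN)^2$. The domain is $\F^2$. For each polynomial $f$ of degree less than $n$ and each $E\subseteq\F$ with $|E|\le\ell$, the classifier $h_{f,E}$ is positive exactly on $\{(x,f(x)):x\notin E\}$.

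Suppose $n+\ell+1$ points were shattered. They would all lie on the graph of one $f$. A classifier that is positive on $n$ of them uses the same $f$, so it is negative on at most $\ell$ of the rest. This is a contradiction, so the VC-dimension is at most $n+\ell=\nu$.

\emph{The instance.} Choose $f$ uniformly, a uniform $\ell$-subset $S\subseteq[N]$, and a uniform $J\in S$. The background examples are independent and labeled negative. For $i\in S$, $b_i$ is uniform on the graph of $f$; for $i\notin S$, it is uniform on $\F^2$. The signal is uniform on the graph of $f$ and labeled positive. The few label conflicts are repaired at the end.

The $b_i$ with $i\in S$, together with $r-1$ signal examples, are $n$ points on the graph. If their abscissas are distinct, their ordinates are independent and uniform. So, given $S$ and $J$, the points of $(b,y)$ are within $n^2/|\F|\le1/N$ of independent and uniform. The instance is $(r,1,1/N)$-hiding.

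We have $m/N\le\lambda k^{-1/\nu}/C$. Hence $\rho m/r\le2k^{-1/\nu}/C$ and $\theta\ge4^{-m/N}\ge2^{-\lambda}$. Since $\lambda\le2r$ and $k^{1-(r+1)/\nu}\le8^{r+1}$, Lemma~\ref{lem:del} applies with
\[
\Delta\le\frac{16r}{C}\Big(\frac{16e}{C}\Big)^r+\sqrt{3/C}\le\frac1{10}.
\]

\emph{The error.} Let $g$ be the output. Let $\alpha$ be the fraction of the graph of $f$ that $g$ labels negative, and let $\beta$ be the fraction of $i\in S$ for which $g$ labels $b_i$ positive. The error of $g$ on $D$ is at least $\rho\alpha+(1-\rho)\rho\beta\ge\rho(\alpha+\beta)/2$.

Let $\mathcal E$ be the event that $\alpha\le1/10$ and $g$ labels $b_J$ negative. When the protocol runs on $D^-$, the point $b_J$ is uniform on the graph given $(f,g)$, so $\Pr[\mathcal E]\le1/10$. When it runs on $D$, therefore, $\Pr[\mathcal E]\le1/5$. In that experiment $J$ is uniform in $S$ given everything else, so $\Pr[\mathcal E]\ge\frac9{10}\Pr[\alpha+\beta\le1/10]$. Hence the error exceeds $\rho/20$ with probability at least $7/9$.

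\emph{Removing the noise.} Let $E$ be the set of abscissas of the $b_i$ with $i\in S$. Relabel $D$ by $h_{f,E}$ to get a noiseless $D^*$. Except with probability $N/|\F|$, no $b_i$ with $i\notin S$ lies on the graph. In that case the relabeled mass is at most $\rho\ell/|\F|\le\rho/40$, and some node sees a relabeled example with probability at most $km\ell/|\F|$. Both probabilities are at most $1/C$. So the protocol has error at least $\rho/40$ on $D^*$ with probability at least $2/3$. By averaging, this holds for some fixed $D^*$.
\end{proof}

\section{Lower Bounds for Linear Separators}\label{app:lin}

\begin{proof}[Proof of Theorem~\ref{thm:linlow}(a)]
Let $r=d-1$, $N=\lceil C(mk^{1/d}+ks)\rceil$, $\rho=r/N$ and $L=2rN^3$. Write $\R^d=\R^2\times\R^{d-2}$. The background examples are the negative points $b_i=((2i,2i^2),0)$, which are in convex position. Choose $I$ uniformly in $[N-1]$, and let $(c,0)$ be the midpoint of $b_I$ and $b_{I+1}$. Note that $\|c\|_1\le2N^2$.

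Let $v_1,\dots,v_{r-1}$ be the standard basis of $\R^{d-2}$, and let $v_r=-\sum_{i<r}v_i$. Choose \emph{shares} $\sigma_1,\dots,\sigma_{r-1}$ independently and uniformly in $[L]^2$, and let $\sigma_r=rc-\sum_{i<r}\sigma_i$. The signal is uniform on the $r$ positive points $(\sigma_i,v_i)$.

The convex hull of the signal meets the plane $\R^2\times\{0\}$ only in $(c,0)$. This point is the midpoint of an edge of the background polygon. So $D$ is not separable, but $D^-$ is separable both for $J=I$ and for $J=I+1$.

Any $r-1$ signal examples miss at least one share. The law of the other shares is within $r\|c\|_1/L\le1/N$ of their law for $c=0$. This is clear if $\sigma_r$ is missed. Otherwise $\sigma_r$ is uniform on an $L\times L$ grid given the rest, and $c$ only translates that grid by $rc$. Also, $J$ is within $1/N$ of uniform. So the instance is $(r,1,2/N)$-hiding for either choice of $J$. Since $\theta\ge1/2$,
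\[
\Delta\le k(em/N)^d+\sqrt{8ks/N}\le1/10.
\]

Run the protocol on $D$. Its output is a linear separator, so it misclassifies a point of $D$. That point has mass at least $1/(2N)$ in one of the two distributions $D^-$. So for one of the two choices of $J$, the output has error at least $1/(2N)$ on $D^-$ with probability at least $1/2$. By Lemma~\ref{lem:del}, this probability is at least $2/5$ when the protocol runs on $D^-$ itself. Averaging fixes the instance.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linlow}(b)]
We carry the construction of Appendix~\ref{app:gen}, with $\ell=1$, over to the reals. Let $r=\lfloor(d+1)/3\rfloor\ge2$, so that $r+1\ge d/3$. Put
\[
\omega=\frac1{Ckr^2},\quad \Gamma=(2r)^r\omega^{-r^2},\quad N=\lceil C(mk^{3/d}+\Gamma ks)\rceil,\quad\rho=\frac1N,\quad L=N^3,\quad M=N^6.
\]
The domain is the grid $[L]\times\{0,\dots,rM\}$. We map $(x,y)$ into $\R^d$ by the $3r-1\le d$ monomials $x,\dots,x^{2r-2}$, $\ y,yx,\dots,yx^{r-1}$ and $y^2$.

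Let $f(x)=\sum_{i<r}c_i(x/L)^i$, with the $c_i$ independent and uniform in $[0,M]$. Its \emph{graph} consists of the points $(x,f(x))$ for $x\in[L]$, with the ordinate rounded to the nearest integer. The signal is uniform on the graph and positive. The index $J$ is uniform, $b_J$ is uniform on the graph, and the other $b_i$ are uniform on the grid. All background examples are negative.

Consider $b_J$ and $r-1$ signal examples. Except with probability $2r^2\omega$, their abscissas are pairwise at least $\omega L$ apart. In that case the map from the coefficients to the $r$ values of $f$ has a Vandermonde determinant of absolute value at least $\omega^{r^2}$. So every $r$-tuple of ordinates has probability at most $M^{-r}\omega^{-r^2}\le\Gamma(rM+1)^{-r}$. Comparing with independent uniform points, the instance is $(r,\Gamma,2/(Ck))$-hiding. Thus $\Delta\le k(em/N)^{r+1}+\sqrt{8/C}\le1/10$.

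The step ``The error'' of Appendix~\ref{app:gen} now applies unchanged, with $S=\{J\}$. The error on $D$ exceeds $\rho/20$ with probability at least $7/9$.

Let $a$ be the abscissa of $b_J$. Relabel $D$ by the sign of
\[
(x-a)^2-\tfrac12-(y-f(x))^2,
\]
which is an affine function of the monomials. It is negative at $b_J$, positive on the rest of the graph, and negative whenever $|y-f(x)|\ge L$. So no background example is relabeled, except with probability $N(2L+1)/M$. The relabeled signal has mass $\rho/L\le\rho/40$, and some node sees it with probability at most $km/L$. Both probabilities are at most $1/C$. Hence, on some separable distribution, the error is at least $\rho/40$ with probability at least $2/3$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AHLZ} I. Aden-Ali, M. M. H{\o}gsgaard, K. G. Larsen and N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? \emph{COLT}, 2024. arXiv:2403.08831.
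\bibitem{BBFM} M.-F. Balcan, A. Blum, S. Fine and Y. Mansour. Distributed learning, communication complexity and privacy. \emph{COLT}, 2012.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{J. ACM} 36, 1989.
\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\bibitem{BKMS} M. Braverman, G. Kol, S. Moran and R. Saxena. Convex set disjointness, distributed learning of halfspaces, and LP feasibility. arXiv:1909.03547.
\bibitem{CG} M. Campi and S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. \emph{SIAM J. Optim.} 19, 2008.
\bibitem{CS} K. Clarkson and P. Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 1989.
\bibitem{DPSV} H. Daum\'e III, J. M. Phillips, A. Saha and S. Venkatasubramanian. Protocols for learning classifiers on distributed data. \emph{AISTATS}, 2012. arXiv:1202.6078.
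\bibitem{DPSV2} H. Daum\'e III, J. M. Phillips, A. Saha and S. Venkatasubramanian. Efficient protocols for distributed classification and optimization. \emph{ALT}, 2012.
\bibitem{DR} D. Dubhashi and D. Ranjan. Balls and bins: a study in negative dependence. \emph{Random Structures Algorithms} 13, 1998.
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Inform. Comput.} 82, 1989.
\bibitem{GW} B. G\"artner and E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. \emph{Discrete Comput. Geom.} 25, 2001.
\bibitem{GCBDV} H. P. Graf, E. Cosatto, L. Bottou, I. Durdanovic and V. Vapnik. Parallel support vector machines: the cascade SVM. \emph{NIPS}, 2004.
\bibitem{GTS} N. Guha, A. Talwalkar and V. Smith. One-shot federated learning. arXiv:1902.11175.
\bibitem{Hanneke} S. Hanneke. The optimal sample complexity of PAC learning. \emph{JMLR} 17, 2016.
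\bibitem{HLW} D. Haussler, N. Littlestone and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Inform. Comput.} 115, 1994.
\bibitem{KBMG} M. Kamp, M. Boley, O. Missura and T. G\"artner. Effective parallelisation for machine learning. \emph{NIPS}, 2017.
\bibitem{KLMY} D. Kane, R. Livni, S. Moran and A. Yehudayoff. On communication complexity of classification problems. \emph{COLT}, 2019.
\bibitem{MMMSW} G. Mann, R. McDonald, M. Mohri, N. Silberman and D. Walker. Efficient large-scale distributed training of conditional maximum entropy models. \emph{NIPS}, 2009.
\bibitem{SSG} S. Salehkaleybar, A. Sharifnassab and S. J. Golestani. One-shot federated learning: theoretical limits and algorithms to achieve them. \emph{JMLR} 22, 2021.
\bibitem{Schapire} R. Schapire. The strength of weak learnability. \emph{Machine Learning} 5, 1990.
\bibitem{Shamir} A. Shamir. How to share a secret. \emph{Commun. ACM} 22, 1979.
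\bibitem{VC} V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 1971.
\bibitem{ZDW} Y. Zhang, J. Duchi and M. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{JMLR} 14, 2013.
\end{thebibliography}
\end{document}
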